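# Two-Subgradient and Complete Lagrange Multiplier Rules for Constrained Quasidifferentiable Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two multiplier rules are proved for programs in $\mathbb R^n$ whose data are quasidifferentiable and uniformly directionally differentiable at a local minimizer, and whose equality constraints are continuous near it. Neither needs a constraint qualification, and each implies Gao's rule with the Demyanov difference. In the first, a convex hull is replaced by one segment joining two limiting subgradients of the directional derivative of the Lagrangian. In the second, the multipliers are continuous functions of the displacement. This rule is complete: it holds exactly when the given quasidifferentials occur at a minimizer of some difference-of-convex program.

## 1. Introduction

Optimality conditions for quasidifferentiable programs with equality constraints were first given in geometric form, by Shapiro [18] and Polyakova [16]. Gao [6, 7] turned them into Fritz John rules by means of the Demyanov difference, keeping the regularity hypotheses of those authors. The Demyanov difference in these rules equals the Michel–Penot subdifferential. For that subdifferential, Ioffe [11] proved a rule for Lipschitz programs without regularity hypotheses; see also Ye [21], and Halkin [8] for differentiable data. Dolgopolik [3] obtained sharper Kuhn–Tucker conditions under a qualification imposed on individual elements of the quasidifferentials, and Uderzo [20] used sublinear multipliers. Treiman [19] worked with a small nonconvex generalized gradient, but his rule also needs either the Mordukhovich subdifferential or a qualification condition.

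Our purpose is to strengthen the main theorem of [7] in two ways, with continuity of the equality constraints in place of its regularity hypotheses.

First, almost all convexification is removed. However the terms of the Lagrangian are grouped, it suffices to take one limiting subgradient of the directional derivative of each group, together with *one* extra subgradient in all. In particular, two subgradients suffice for the whole Lagrangian, whatever the numbers of variables and constraints. The extra one cannot be omitted in general if a group contains three equality constraints.

Second, we determine the strongest necessary condition that can be expressed through the quasidifferentials at the point. Already with three equality constraints and a linear objective, this condition can be lost under limits of quasidifferentials. Hence no rule that is preserved under such limits is complete in general.

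Section 2 collects definitions and lemmas. The two rules are proved in Sec. 3, and the converse of the second in Sec. 4. Section 5 discusses special cases.

## 2. Preliminaries

A function $f:\mathbb R^n\to\mathbb R$ is quasidifferentiable at $x$ if its directional derivative exists and has the form
$$f'(x;y)=\max_{v\in\underline\partial f(x)}v^Ty+\min_{w\in\overline\partial f(x)}w^Ty$$
with convex compact sets $\underline\partial f(x)$ and $\overline\partial f(x)$. It is uniformly directionally differentiable at $x$ if $f(x+y)=f(x)+f'(x;y)+o(|y|)$.

We write DC for a difference of finite convex functions and DS for a difference of finite sublinear functions. For maps these terms apply componentwise. Smooth maps and compositions of DC maps are DC [9]. Directional derivatives of DC functions are DS, so a positively homogeneous DC function is DS.

For a locally Lipschitz $\varphi$, let $\hat\partial\varphi$ and $\partial_M\varphi$ be the regular and the limiting (Mordukhovich) subdifferentials [17]. If $\varphi$ is DS, then
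$$\hat\partial\varphi(y)=\{a\mid a^Te\le\varphi'(y;e)\ \text{for all }e\},$$
and we put
$$S(\varphi)=\operatorname{cl}\bigcup_{y}\hat\partial\varphi(y).$$
By homogeneity, $S(\varphi)=\partial_M\varphi(0)$, and this set contains $\partial_M\varphi(y)$ for every $y$. Its convex hull is the Clarke subdifferential at $0$. Therefore, by [2] (see [7, (2.5)]),
$$\operatorname{co}S(f'(x;\cdot))=\underline\partial f(x)\dot+\overline\partial f(x),\tag{2.1}$$
where the right side is the Demyanov difference of $\underline\partial f(x)$ and $-\overline\partial f(x)$. We denote by $\operatorname{co}_2S$ the union of the segments $[a,b]$ with $a,b\in S$.

**Lemma 2.1.** (a) *For DS functions, $S(\varphi+\psi)\subset S(\varphi)+S(\psi)$, and $S(t\varphi)=tS(\varphi)$ for $t\ge0$.*

(b) *If $\varphi$ is locally Lipschitz and quasidifferentiable at $d$, then $S(\varphi'(d;\cdot))\subset\partial_M\varphi(d)$. In particular, $S(\varphi'(d;\cdot))\subset S(\varphi)$ if $\varphi$ is DS.*

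*Proof.* Part (a) follows from the limiting sum rule [17, Cor. 10.9] and the definition. For (b), let $\psi=\varphi'(d;\cdot)$ and $a\in\hat\partial\psi(y)$. There is a $C^1$ function $\theta$ with $\nabla\theta(y)=a$ such that $\psi-\theta$ has a strict local minimum at $y$ [17, Prop. 8.5]. The functions $\varphi_s=[\varphi(d+s\,\cdot)-\varphi(d)]/s$ tend to $\psi$ locally uniformly as $s\downarrow0$. So $\varphi_s-\theta$ has local minimizers $y_s\to y$. Then $\nabla\theta(y_s)\in\hat\partial\varphi(d+sy_s)$ and $\nabla\theta(y_s)\to a$. ■

Consider the problem
$$(\mathrm P)\qquad\text{minimize } f_0(x)\quad\text{subject to } f_i(x)\le0,\ i=1,\dots,m,\quad h(x)=0,$$
where $h=(h_1,\dots,h_p)$ and $p\ge1$. At a feasible point $\bar x$ put
$$I_0=\{0\}\cup\{i\ge1\mid f_i(\bar x)=0\},\qquad F_i=f_i'(\bar x;\cdot),\qquad H=h'(\bar x;\cdot),$$
$$K=\{y\mid F_i(y)<0,\ i\in I_0\},\qquad Z=\{y\mid H(y)=0\}.$$
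Sums over $i$ run over $I_0$, so complementary slackness is built in.

**Proposition 2.1** [14, Sec. 5.1.3]. *If the data of* (P) *are Lipschitz near a local minimizer $\bar x$, then there is $(\lambda,\mu)\ne0$ with $\lambda\ge0$ such that $0\in\partial_M(\sum_i\lambda_if_i+\mu^Th)(\bar x)$.*

Hypothesis 1 of [7] says that $Z$ is the contingent cone to $h^{-1}(0)$ at $\bar x$. Hypothesis 2 says that, for each $y\in Z$, the maxima and minima defining the $H_j(y)$ are attained at unique points and the resulting gradients $\nabla H_j(y)$ are linearly independent. For uniformly directionally differentiable data satisfying one of these hypotheses, the main theorem [7, Th. 3.1] asserts the following at a minimizer. For every choice of $w_i\in\overline\partial f_i(\bar x)$ there is $(\lambda,\mu)\ne0$ with $\lambda\ge0$ and
$$0\in\sum_i\lambda_i(\underline\partial f_i(\bar x)+w_i)+\sum_j\mu_j(\underline\partial h_j(\bar x)\dot+\overline\partial h_j(\bar x)).\tag{2.2}$$

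We shall use the following assumption.

**Assumption A.** All $f_i$ and $h_j$ are quasidifferentiable and uniformly directionally differentiable at $\bar x$. In addition, $h$ is continuous near $\bar x$ or Hypothesis 1 holds.

Continuity is tacitly needed in [7] when only Hypothesis 2 is assumed. Indeed, let $f_0(s,t)=s$, $h(s,t)=t$ for $t\ne0$, and $h(s,0)=s^2$. The origin is the only feasible point and $h$ has gradient $(0,1)$ there, but (2.2) fails.

**Lemma 2.2.** *Let $\bar x$ be a local minimizer satisfying Assumption A, and let $C\subset K$ be compact. Then $h(\bar x+ty)\neq0$ for all $y\in C$ and all sufficiently small $t>0$. In particular, Hypothesis 1 implies $K\cap Z=\emptyset$.*

*Proof.* For small $t$, uniformly in $y\in C$, the point $\bar x+ty$ satisfies all the inequalities and has a smaller objective value than $\bar x$. For the last assertion, take for $C$ a small ball around a supposed point of $K\cap Z$. ■

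A DS map $A$ from a Euclidean space $X$ to $\mathbb R^p$ is called *regular* if $0\notin S(\mu^TA)$ for all $\mu\ne0$. It is called *proper* if $A^{-1}(0)=\{0\}$. The first assertion of the next lemma is a case of the Mordukhovich criterion [14].

**Lemma 2.3.** *A regular map is open. If $A_0,A_1$ are DS, all the maps $A_t=(1-t)A_0+tA_1$, $0\le t\le1$, are regular, and $A_0$ is proper, then every $A_t$ is proper.*

*Proof.* By Lemma 2.1(a), the distance from $0$ to $S(\mu^TA_t)$ is continuous in $(t,\mu)$. It is therefore at least some $c>0$ for $|\mu|=1$ and $0\le t\le1$.

Given $y\in X$ and $v\in\mathbb R^p$, let $z$ minimize $|A_t(z)-v|+\frac c2|z-y|$. Suppose that $A_t(z)\ne v$, and let $\mu$ be the unit vector along $A_t(z)-v$. Then $\mu^TA_t'(z;e)+\frac c2|e|\ge0$ for all $e$. By Lemma 2.1, $S(\mu^TA_t)$ contains a vector of norm at most $c/2$, which is impossible. Hence
$$A_t(z)=v,\qquad |z-y|\le\tfrac2c|A_t(y)-v|.\tag{2.3}$$
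Taking $A_0=A_1$ proves openness.

The set of $t$ for which $A_t$ vanishes at a unit vector is closed by compactness. It is open in $[0,1]$ by (2.3) with $v=0$ and homogeneity. It does not contain $0$, so it is empty. ■

Call a zero of a continuous map *unstable* if, on some closed ball around it, the map is a uniform limit of continuous maps without zeros (compare [10, Ch. VI]). Call a proper map *inessential* if its restriction to the unit sphere is homotopic to a constant in $\mathbb R^p\setminus\{0\}$. The next proof applies the familiar dimension reduction by blow-up to iterated directional derivatives, for which see [15].

**Lemma 2.4.** *Let a DS map $H:\mathbb R^n\to\mathbb R^p$ have an unstable zero. Then there are a subspace $X$ and a proper DS map $A:X\to\mathbb R^p$, inessential if $X\ne\{0\}$, such that*
$$S(\mu^TA)\subset S(\mu^TH)\quad\text{for all }\mu.\tag{2.4}$$

*Proof.* Let $d$ be an unstable zero and put $A=H'(d;\cdot)$. Since $H(d+s\,\cdot)/s\to A$ locally uniformly, $0$ is an unstable zero of $A$. By homogeneity $A$ can be approximated by zero-free maps on every ball, so all its zeros are unstable.

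Let $E$ be the largest subspace along which $A$ is translation invariant. If $A(e)=0$ for some $e\notin E$, replace $A$ by $A'(e;\cdot)$. Its zeros are again unstable. It is invariant along $E$, and also along $e$, because
$$\frac{A(e+s(y+te))}{s}=\frac{1+st}{s}\,A\Big(e+\frac{s}{1+st}\,y\Big)\longrightarrow A'(e;y).$$
After at most $n$ steps, $A^{-1}(0)=E$. Lemma 2.1(b) gives (2.4).

Restrict $A$ to $X=E^\perp$. This leaves the sets $S(\mu^TA)$ unchanged and makes $A$ proper. On the unit sphere of $X$, a straight-line homotopy joins $A$ to a close zero-free approximation defined on the whole unit ball. Thus $A$ is inessential. ■

Two further standard facts will be used.

**(E)** (Borsuk [10, Ch. VI].) Let $C$ be a closed subset of a separable metric space $Y$. If two maps from $C$ to a sphere are homotopic and one extends continuously to $Y$, then so does the other.

**(F)** Let $z$ be a smooth vector function on an open subset $O$ of $\mathbb R^n$ or of a sphere. Take a locally finite smooth partition of unity $\{\psi_k\}$ on $O$ with compact supports, and $c_k>0$ with $c_k\|\psi_kz\|_{C^k}\le2^{-k}$. Then $\delta=\sum c_k\psi_k$ is positive on $O$. The series $\sum c_k\psi_kz$ converges with all derivatives to a smooth function, which equals $\delta z$ on $O$ and vanishes with all its derivatives outside $O$.

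## 3. Necessary Optimality Conditions

We begin with constant multipliers. Let $\Phi_i\ge F_i$, $i\in I_0$, be any DS functions, and put
$$L=\sum_i\lambda_i\Phi_i+\sum_j\mu_jH_j.$$
Distribute the functions $\Phi_i$ and $H_j$ into groups $1,\dots,r$ in any way. Write $L=L_1+\dots+L_r$ accordingly. The *size* of a group is the number of functions $H_j$ in it. If there are groups of size two, *mark* any one of them.

**Theorem 3.1.** *Let $\bar x$ be a local minimizer of* (P) *satisfying Assumption A. For every choice of majorants, grouping and mark, there is $(\lambda,\mu)\ne0$ with $\lambda\ge0$ such that either*
$$0\in S(L_1)+\dots+S(L_r),\tag{3.1}$$
*or $\lambda=0$ and, for one unmarked group $q$ of size at least two,*
$$0\in\operatorname{co}_2S(L_q)+\sum_{s\ne q}S(L_s).\tag{3.2}$$

*Proof.* Suppose first that $K\cap Z=\emptyset$. Then $(y,z)=(0,0)$ minimizes $z$ subject to $\Phi_i(y)\le z$ and $H(y)=0$. Apply Proposition 2.1 to this problem. The multiplier of the objective equals $\sum_i\lambda_i$, so $(\lambda,\mu)\ne0$, and $0\in S(L)$. Lemma 2.1(a) gives (3.1).

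Now let $d\in K\cap Z$. By Lemma 2.2, Hypothesis 1 fails, so $h$ is continuous near $\bar x$. The same lemma shows that $d$ is an unstable zero of $H$, with approximations $h(\bar x+t\,\cdot)/t$. Take $A:X\to\mathbb R^p$ from Lemma 2.4, and suppose that the conclusion is false. Then $X\ne\{0\}$, since otherwise (2.4) gives (3.1) with $\lambda=0$.

By Rademacher's theorem, $A$ is differentiable at some $x\in X$. Let $B$ be its derivative there, with rows $b_j^T$. Then
$$B^T\mu\in S(\mu^TA)\subset S(\mu^TH)\quad\text{for all }\mu.\tag{3.3}$$
This applies in particular to vectors $\mu$ supported in one group.

Number the groups so that the marked one, if any, is last. Let $A^{(s)}$ be obtained from $A$ by replacing the components in groups $1,\dots,s$ with those of $B$. Every $A^{(s)}$ is regular, since otherwise Lemma 2.1(a) and (3.3) give (3.1) with $\lambda=0$.

We claim that if $A^{(s-1)}$ is proper and group $s$ is unmarked, then every map on the segment from $A^{(s-1)}$ to $A^{(s)}$ is proper. For size zero there is nothing to prove.

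*Size at least two.* Put $A_t=(1-t)A^{(s-1)}+tA^{(s)}$. With $\lambda=0$, Lemma 2.1(a) and (3.3) give
$$S(\mu^TA_t)\subset(1-t)S(L_s)+tS(L_s)+\sum_{s'\ne s}S(L_{s'}).$$
Since (3.2) fails, each $A_t$ is regular. Lemma 2.3 proves the claim.

*Size one.* Let $j$ be the index of the equality constraint in the group. Let $R$ consist of the other $p-1$ components of $A^{(s-1)}$, and put $Y=R^{-1}(0)$. Fix $\sigma\in\{1,-1\}$. Neither of the functions
$$y\mapsto\sigma A_j(x+y),\qquad y\mapsto\sigma b_j^Ty\tag{3.4}$$
has a local minimizer on $Y$. Otherwise Proposition 2.1 and the sum rule would give
$$0\in\alpha S(\sigma A_j)+S(\beta^TR),\qquad\alpha\ge0,\quad(\alpha,\beta)\ne0,$$
which implies (3.1) with $\lambda=0$ and $\mu_j=\alpha\sigma$.

Consider the closed cone $C=\{y\in Y\mid\sigma A_j(y)\ge0\}$. Since $A^{(s-1)}$ is proper, $C\setminus\{0\}$ is open in $Y$, and $\sigma A_j(y)\ge c|y|$ on $C$ for some $c>0$. As $A_j$ is Lipschitz, the first function in (3.4) attains its minimum over $C$. It can do so only at $0$. Differentiating along rays gives $\sigma b_j^Ty\ge0$ on $C$. Equality at some $y\ne0$ would give a local minimizer of the second function on $Y$, so the inequality is strict.

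Thus $A_j(y)$ and $b_j^Ty$ have the same nonzero sign on $Y\setminus\{0\}$, and the claim follows.

By induction, every $A^{(s)}$ reached through unmarked groups is proper and inessential. If no group is marked, this holds for $A^{(r)}=B$. But a regular proper linear map is an isomorphism, and is not inessential. This is a contradiction.

If the last group is marked, write $A^{(r-1)}=(B',A'')$, where $B'$ is linear and $A''$ takes values in $\mathbb R^2$. This map is open by Lemma 2.3. Hence $B'$ is onto and $A''$ is open on $N=\ker B'$. In particular, $\dim N\ge2$. Also, $A''$ has no zero on the unit sphere of $N$.

We show that $A''$ has a continuous argument on that sphere. If $\dim N\ge3$, the sphere is simply connected. If $\dim N=2$, write $y=y_N+y_\perp$ with $y_N\in N$ and $y_\perp\perp N$. The proper maps $(B'y,A''(y_N+ty_\perp))$ join $A^{(r-1)}$ to the product of an isomorphism and $A''|_N$. Since $A^{(r-1)}$ has degree zero, $A''|_N$ has winding number zero, and again an argument exists.

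Extend the argument to $N\setminus\{0\}$, constant on rays. It attains a maximum, which contradicts the openness of $A''|_N$. ■

Taking a single group, or one group for each function, gives the following.

**Corollary 3.1.** *Let $\bar x$ be a local minimizer of* (P) *satisfying Assumption A.*

(a) *There is $(\lambda,\mu)\ne0$ with $\lambda\ge0$ such that*
$$0\in[a,b]\quad\text{for some }a,b\in S\Big(\sum_i\lambda_iF_i+\mu^TH\Big).\tag{3.5}$$

(b) *For every choice of $w_i\in\overline\partial f_i(\bar x)$ there is $(\lambda,\mu)\ne0$ with $\lambda\ge0$ such that*
$$0\in\sum_i\lambda_i(\underline\partial f_i(\bar x)+w_i)+\sum_jS(\mu_jH_j).\tag{3.6}$$

For (b), take for $\Phi_i$ the support function of $\underline\partial f_i(\bar x)+w_i$. By (2.1), taking convex hulls in (3.6) gives (2.2). Likewise, (3.5) implies the Michel–Penot rule, with multipliers independent of the $w_i$.

**Example 3.1.** Let $P$ be the support function of a triangle $\Delta\subset\mathbb R^2$ with $0$ in its interior. In the variables $(x,y,s,t,\tau)\in\mathbb R^2\times\mathbb R^2\times\mathbb R^3$, put
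$$f_0=\tau,\quad h_1=P(x)-P(y),\quad h_2=s+|t|,\quad h_3=t+2h_2.$$
At the origin, (2.2) and the Michel–Penot rule hold with $\lambda_0=0$ and $\mu=(1,0,0)$. Even (3.6) holds, with $\lambda_0=0$ and $\mu=(0,-2,1)$.

However, (3.5) fails. If $V$ is the vertex set of $\Delta$, then $S(h_1)=\Delta\times(-V)$ and $S(-h_1)=(-V)\times\Delta$ in the variables $(x,y)$. Since $0\notin\operatorname{co}_2V$, (3.5) forces $\mu_1=0$. Its $\tau$-, $s$- and $t$-components then give, in turn, $\lambda_0=0$, $\mu_2+2\mu_3=0$ and $\mu_3=0$.

The next result shows that the extra subgradient is needed.

**Proposition 3.1.** *For every grouping with a group of size at least three, there is a DC problem with a minimizer at which* (3.1)*, with $\Phi_i=F_i$, fails for all $(\lambda,\mu)\ne0$.*

*Proof.* Identify $z\in\mathbb R^4$ with $(\zeta_1,\zeta_2)=(z_1+iz_2,z_3+iz_4)$. Let
$$\eta(z)=(2\zeta_1\bar\zeta_2,\ |\zeta_1|^2-|\zeta_2|^2)/|z|\in\mathbb R^3,\qquad\eta(0)=0,$$
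be the cone over the Hopf fibration. It is onto, satisfies $|\eta(z)|=|z|$ and $\eta(e^{i\theta}z)=\eta(z)$, and is a smooth submersion off $0$. It is DS, because its components become convex on adding a large multiple of $|z|$. Put
$$\gamma(z)=|z_2|+|\zeta_2|,\qquad\chi(z)=\gamma(z)-z_1,\qquad\Psi(x)=(\gamma(x)-|x_1|,x_2,x_3,x_4).$$

Minimize $t$ subject to $\eta(\Psi(x)-(t^2,0,0,0))=0$. The constraint forces $x_2=x_3=x_4=0$ and $-|x_1|=t^2$, so the origin is the only feasible point. The directional derivative of the constraint is $H=\eta\circ\Psi$.

Put these three equations in one group, and let all further constraint functions be new independent coordinates. Then (3.1) forces all multipliers except those of the three equations to vanish. It remains to show that $H$ is regular. For this it suffices to find, for every $x$ and every unit $\mu$, a vector $e$ with $H'(x;e)=-\mu$ and $|e|\le C$, where $C$ is an absolute constant. Indeed, every element of $\hat\partial(\mu^TH)(x)$ then has norm at least $1/C$.

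Let $z=\Psi(x)$. The equation $\Psi'(x;e)=v$ has a solution $e=(\pm\chi'(z;v),v_2,v_3,v_4)$ whenever $x_1\ne0$ or $\chi'(z;v)\ge0$. Since $\chi$ is 2-Lipschitz, $|e|\le3|v|$.

If $x=0$, choose a unit $v$ with $\eta(v)=-\mu$. Replacing $v$ by $-v$ if necessary, we have $v_1\le0$. Then $\chi(v)\ge0$, as required.

If $x\ne0$, then $z\ne0$. By homogeneity and compactness, $\eta'(z)v=-\mu$ has a solution $v$ bounded by an absolute constant. This settles the case $x_1\ne0$. If $x_1=0$, then $z_1=\gamma(z)\ge|z|/\sqrt2$. Put $k=\sigma iz/|z|$, where $\sigma=\pm1$ and $\sigma z_2=|z_2|$. Then
$$\eta'(z)k=0,\qquad\chi'(z;k)=(z_1+|z_2|)/|z|\ge1/\sqrt2.$$
So $\tilde v=v+3|v|k$ satisfies $\eta'(z)\tilde v=-\mu$ and $\chi'(z;\tilde v)\ge0$, and may be used in place of $v$. ■

We now allow the multipliers to vary. Both of the following conditions depend only on $I_0$ and the quasidifferentials at $\bar x$.

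**Condition (M).** There are continuous functions $\lambda_i\ge0$, $i\in I_0$, and a continuous map $\mu$ into $\mathbb R^p$, all defined on $\mathbb R^n\setminus\{0\}$, such that
$$\sum_i\lambda_i(y)+|\mu(y)|=1,\qquad\sum_i\lambda_i(y)F_i(y)+\mu(y)^TH(y)\ge-|y|^2.\tag{3.7}$$

**Condition (T).** The map $H:K\setminus Z\to\mathbb R^p\setminus\{0\}$ is homotopic to the restriction of a continuous map $K\to\mathbb R^p\setminus\{0\}$.

The link between removable zeros and extensions of maps into spheres is classical [10]. It underlies the work of Franek and Krčál [5] on robust solvability over compact polyhedra. Here the homotopy is required on the whole noncompact set $K\setminus Z$, and Theorem 4.2 will show that this matters.

**Theorem 3.2.** *At a local minimizer of* (P) *satisfying Assumption A, condition* (T) *holds. For any quasidifferentiable data,* (T) *implies* (M).

*Proof.* If $K\cap Z=\emptyset$, then (T) is trivial. Otherwise $h$ is continuous near $\bar x$, by Lemma 2.2. That lemma and a partition of unity give a continuous $s:K\to(0,\infty)$ such that $h$ is continuous and nonzero at $\bar x+ty$ whenever $y\in K$ and $0<t\le s(y)$. Put
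$$u_\tau(y)=\frac{h(\bar x+\tau s(y)y)}{\tau s(y)}\quad(0<\tau\le1),\qquad u_0=H.$$
By uniform directional differentiability, $u$ is continuous on $K\times[0,1]$. It is nonzero for $\tau>0$, and also for $\tau=0$ off $Z$. This proves (T).

Assume (T). The set $C=\{y\in K\mid|H(y)|\ge|y|^2\}$ is closed in $K$ and misses $Z$. By (E), the map $H/|H|$ on $C$ extends to a continuous unit vector field $u$ on $K$. Then $u(y)^TH(y)\ge-|y|^2$ throughout $K$. Define
$$\tilde\lambda_i(y)=\max\{F_i(y)+|y|^2,0\},\qquad
\tilde\mu(y)=\begin{cases}-\big(\max_iF_i(y)\big)u(y),&y\in K,\\0,&y\notin K.\end{cases}$$
These functions are continuous and do not all vanish at any $y\ne0$. They satisfy $\tilde\lambda_iF_i\ge-\tilde\lambda_i|y|^2$ and $\tilde\mu^TH\ge-|\tilde\mu||y|^2$. Dividing by $\sum_i\tilde\lambda_i+|\tilde\mu|$ gives (3.7). ■

## 4. Sufficiency at First Order

Condition (M) does not force $\bar x$ to solve the given problem, since it ignores higher-order terms. It does suffice once those terms are suitably chosen.

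**Theorem 4.1.** *Let the data of* (P) *be quasidifferentiable at a feasible point $\bar x$. The following are equivalent.*

(a) *Condition* (M) *holds.*

(b) *Condition* (T) *holds.*

(c) *The point $\bar x$ is a local minimizer of some problem that satisfies Assumption A and has the same function values and quasidifferentials at $\bar x$.*

(d) *The point $\bar x$ is the unique global minimizer of some DC problem with the same function values and quasidifferentials at $\bar x$.*

*Proof.* Clearly (d) implies (c). Theorem 3.2 gives (c) $\Rightarrow$ (b) $\Rightarrow$ (a).

Assume (a). Put $Q=((F_i)_{i\in I_0},H)$, $\nu=(\lambda,\mu)$ and $N=(-\infty,0]^{I_0}\times\{0\}$. For $y\ne0$ let
$$z^0(y)=Q(y)+2|y|^2\nu(y)/|\nu(y)|^2.$$
By (3.7), $\nu(y)^Tz^0(y)>0$, so $z^0(y)\notin N$. Moreover, $|\nu|$ is bounded away from zero and $N$ is closed. Smooth approximation of $z^0$ therefore gives a smooth map $z$ on $\mathbb R^n\setminus\{0\}$ and a constant $C$ with
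$$z(y)\notin N,\qquad|z(y)-Q(y)|\le C|y|^2.$$

Take $\delta$ from (F). For each component $k$ define
$$g_k(y)=\max\{Q_k(y)-C|y|^2,0\}+\min\{Q_k(y)+C|y|^2,0\}+\delta(y)z_k(y),$$
with $g_k(0)=0$. Each $g_k$ is DC, and $g_k(y)=Q_k(y)+O(|y|^2)$ as $y\to0$.

For $y\neq0$, the sum of the first two terms is either zero or has the same strict sign as $z_k(y)$. Hence $g_k(y)$ and $z_k(y)$ have the same sign. Membership in $N$ depends only on signs, so $g(y)\notin N$.

Replace $f_i(x)$ by $f_i(\bar x)+g_i(x-\bar x)$ for $i\in I_0$, and replace $h(x)$ by the remaining components of $g(x-\bar x)$. Replace each inactive $f_i(x)$ by $f_i(\bar x)+F_i(x-\bar x)$. The new problem has the property in (d). ■

Consequently, (M) implies every condition on the function values and quasidifferentials at $\bar x$ that is necessary for optimality in all DC problems of the form (P). This includes (2.2), the conclusion of Theorem 3.1, and the conditions of [3] and [11] as applied to such problems. No stronger necessary condition of this kind exists.

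**Theorem 4.2.** *Let $p\ge3$, $n=2p$, $m=0$, $f_0(x)=-x_n$ and $\bar x=0$. There are DS maps $H,H^1,H^2,\dots:\mathbb R^n\to\mathbb R^p$, smooth off the origin, such that:*

(a) *the origin is the only zero of each $H^l$, and so solves* (P) *with $h=H^l$;*

(b) *$H^l\to H$ with all derivatives on the unit sphere, and suitable quasidifferentials of the components at $0$ converge in the Hausdorff metric;*

(c) *condition* (M) *fails for $h=H$.*

*Proof.* We use a phantom map, that is, an essential map which is null-homotopic on every compact set. The construction is classical [4, 12].

Let $T$ be the mapping telescope of a sequence of based maps $S^{p-2}\to S^{p-2}\to\cdots$ of degree three. It is a countable, locally finite CW complex of dimension $p-1$. Its top cells $\sigma_k$ satisfy $\partial\sigma_k=e_k-3e_{k+1}$, where $e_k$ is the top cell of the $k$th sphere. Let $\pi:T\to S^{p-1}$ collapse the $(p-2)$-skeleton and have degree one on each $\sigma_k$.

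If $\pi$ were null-homotopic, the cellular cocycle $\sigma_k\mapsto1$ would be a coboundary. There would then be integers $b_k$ with $b_k-3b_{k+1}=1$, that is,
$$2b_k+1=3(2b_{k+1}+1).$$
The odd integer $2b_1+1$ would be divisible by every power of three, which is impossible. On the other hand, each compact subset of $T$ lies in a finite telescope, which deformation retracts onto a copy of $S^{p-2}$. So $\pi$ is null-homotopic on compact sets.

Embed $T$ in the open hemisphere $\{y\in S^{n-1}\mid y_n>0\}$, which has dimension $2(p-1)+1$. Since $T$ is a locally compact absolute neighborhood retract, it is a retract of an open subset $O$ of this hemisphere. Compose $\pi$ with the retraction and take a homotopic smooth map $u:O\to S^{p-1}$. Then $u$ is null-homotopic on compact subsets of $O$, but not on $O$.

Apply (F) to $u$. Put $H=\delta u$ on $O$ and $H=0$ on the rest of the sphere. Let $\delta_l=\sum_{k\le l}c_k\psi_k$, which has compact support in $O$. By (E) and smoothing, there is a smooth $u_l:S^{n-1}\to S^{p-1}$ with $u_l^Tu>0$ on that support. Put
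$$H^l=\delta_lu+\varepsilon_lu_l,\qquad\varepsilon_l>0,\quad\varepsilon_l\|u_l\|_{C^l}\to0,$$
and extend $H$ and $H^l$ by positive homogeneity.

Since $u_l^TH^l>0$ on the sphere, (a) holds. Also $H^l\to H$ there with all derivatives. Hence, for one large $M$, all the functions $H_j^l+M|\cdot|$ and $H_j+M|\cdot|$ are convex. With $\mathbb B$ the closed unit ball, the quasidifferentials $[\partial(H_j^l+M|\cdot|)(0),M\mathbb B]$ converge to the corresponding pair for $H_j$. This proves (b).

Finally, $K=\{y_n>0\}$ is convex, so (T) would make $H$ null-homotopic on $K\setminus Z$. But $H/|H|=u$ on $O$. Thus (T) fails, and so does (M) by Theorem 4.1. ■

In this example, no problem satisfying Assumption A with the limiting quasidifferentials has a local minimum at the origin. Yet these quasidifferentials satisfy every necessary condition that is preserved under Hausdorff limits. Moreover, every zero of $H$ is unstable, so an argument that looks for a zero surviving all small perturbations cannot reject the point. A similar difference between approximation by sequences and by continuous paths is known for embeddings [13].

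## 5. Concluding Remarks

The sets in Theorem 3.1 can be read from a quasidifferential. Suppose that $\varphi$ is the support function of $U$ minus that of $V$, and let $G_y$ denote the max-face in direction $y$, with $G_0(U)=U$. The definition of $\hat\partial$ gives
$$S(\varphi)=\operatorname{cl}\bigcup_{y\in\mathbb R^n}\{a\mid a+G_y(V)\subset G_y(U)\}.$$
For polytopes there are finitely many pairs of faces, so $S(\varphi)$ is a finite union of polytopes. This covers the compositions of maxima and minima of smooth functions considered in [7, Sec. 5]. For example, $S(|y_1|-|y_2|)$ consists of two opposite sides of the square $[-1,1]^2$, while the Demyanov difference is the whole square. Planar computations of such sets are developed in [1].

The complete rule also becomes explicit in some cases. For $p=1$, (T) says that $H$ does not take both signs on any connected component of $K$. If the $F_i$ are convex, it says that $H$ is null-homotopic on $K\setminus Z$. If in addition $p=2$, this means that $H$ has winding number zero along every loop in $K\setminus Z$.

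One case of Theorem 3.1 is left undecided. Alternative (3.2) is absent when all groups have size at most two and at most one has size two. By Proposition 3.1, it cannot be dropped when some group has size at least three. We do not know whether it can be dropped when the largest size is two and this size occurs more than once.
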